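# Breaking ties under the null: validity of the parametric bootstrap for smooth copula models with arbitrary margins

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rank-based goodness-of-fit tests for copulas are calibrated on the assumption that the margins are continuous. Suppose that ties are broken by drawing a rank matrix from the null distribution, conditioned only on agreeing with the strict inequalities in the data. This is generally not the conditional law of the latent ranks. It is shown that the outcome is nevertheless asymptotically distributed, in total variation, as the rank matrix of a sample without ties. If the copula density has finite weighted Fisher information, the convergence is uniform over all margins. Under another condition, met by the Gaussian, Student, Clayton and Gumbel copulas, it holds for fixed margins with finitely many atoms, and uniformly over all margins once the ordering of an arbitrarily small fraction of each tail is discarded. Two extensions are obtained for families that are differentiable in quadratic mean and identified on the ranges of the margins. Every regular rank test keeps its asymptotic level when ties are broken by one posterior draw. Furthermore, a parametric bootstrap with an acceptance step calibrates every statistic of the completed ranks, up to a chosen tolerance, whether or not the statistic has a limiting distribution. Sufficient conditions for the validity of the tie-preserving bootstrap are also given.

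*MSC:* 62F40; 62G10; 62H15

*Keywords:* Copula; Discrete margins; Extended rank likelihood; Goodness-of-fit test; Parametric bootstrap; Ties

## 1. Introduction

Let $X_1,\dots,X_n$ be a random sample from a $d$-variate distribution function $H$ with unknown margins $F_1,\dots,F_d$, and consider the hypothesis

$$H_0:\ H=C_\theta(F_1,\dots,F_d)\quad\text{for some }\theta\in\mathcal O,$$

where the $C_\theta$ are copulas and $\mathcal O\subset\mathbb R^p$ is open. Under $H_0$ one may write $X_{ij}=F_j^{-1}(U_{ij})$ for an unobservable sample $U=(U_1,\dots,U_n)$ from $C_\theta$. Let $R$ be the matrix of columnwise ranks of $U$, and let $P_{n,\theta}$ be its law.

### 1.1. *The parametric bootstrap in the absence of ties*

When the margins are continuous, $R$ is observed. A rank statistic can then be compared with its values on matrices drawn from $P_{n,\theta_n}$, where $\theta_n$ estimates $\theta$. Genest and Rémillard [8] proved that this procedure is valid for continuous functionals of regular empirical processes.

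Counts, ordinal scores and rounded measurements do not fit this framework. For such data $R$ is only partly observed, and the law of the observed part depends on the margins. These become an infinite-dimensional nuisance parameter that invariance no longer removes; see Genest and Nešlehová [6].

### 1.2. *Earlier work on ties*

*Empirical processes and estimation.* Breaking ties uniformly at random does not solve the problem, because it replaces $C_\theta$ by a multilinear extension that usually lies outside the model. The associated empirical process is studied by Genest et al. [7]. For estimation, Hoff [10] introduced the extended rank likelihood, and Nasri and Rémillard [17] treat identifiability and pseudo-likelihood methods for arbitrary margins.

*Tie-preserving resampling.* Kojadinovic [14] and Li et al. [16] modify the bootstrap of [8] by imposing the observed ties on each simulated sample. The evidence for these tests comes from simulation, and no general proof of validity seems to have been published.

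*Imputation and conditioning.* When the law of the data is known, latent continuous variables can be imputed exactly, as in the residuals of Dunn and Smyth [5]. Johnson [12] showed that evaluating a chi-square statistic at a posterior draw restores its nominal limit. Barber and Janson [1] and Bhaduri et al. [3] calibrate arbitrary statistics by conditioning on approximately sufficient ones. These three ideas were developed for parametric models, and all are used below.

### 1.3. *Objective and outline of the paper*

This paper reduces the problem with arbitrary margins to the problem with continuous margins, without reference to any particular statistic.

Suppose first that the copula is specified. Draw $R^\dagger$ from the null law of $R$, conditioned on

$$R^\dagger_{ij}<R^\dagger_{i'j}\quad\text{whenever}\quad X_{ij}<X_{i'j}. \tag{1}$$

This rule does not involve the margins. It also ignores the fact that tied observations have latent values close together, so it uses the wrong conditional law. Theorem 1 states that the error averages out: the law of $R^\dagger$ approaches that of $R$ in total variation. The copula must be smooth, and for some copulas and margins the tails are pooled first.

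Section 2 states this theorem and the two propositions behind it. Composite hypotheses are treated in Section 3. Section 4 covers standard families, the tests of [8] and the tie-preserving bootstrap. The proofs are in the appendices.

## 2. Validity of tie breaking for a specified copula

In this section $U$ is a sample from a fixed copula $C$, and $P_n$ is the law of $R$. The total variation norm is denoted $\|\cdot\|_{TV}$.

***Definition 1.*** *A pattern is a set $t=t_1\times\dots\times t_d$ with $\{0,1\}\subset t_j\subset\{0,1/n,\dots,1\}$. The class $[R]_t$ consists of the rank matrices $r$ such that $\mathbf 1(r_{ij}\le nx)=\mathbf 1(R_{ij}\le nx)$ for all $i$, $j$ and $x\in t_j$.*

The observed pattern $\tau$ has for its $j$th factor the range of the $j$th empirical margin. Then $[R]_\tau$ is the set of matrices satisfying (1), and the tie-breaking rule is

$$\Pr(R^\dagger=r\mid\text{data})=P_n\big(r\mid [R]_\tau\big). \tag{2}$$

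Assume that $C$ has a density $c$ whose square root has weak derivatives $\partial_j\sqrt c=\lambda_j\sqrt c/2$ on $(0,1)^d$. For a positive smooth density, $\lambda_j=\partial_j\log c$. Put $J_j(x)=\mathrm E\{\lambda_j^2(U_1)\mid U_{1j}=x\}$. One of the following conditions is assumed throughout.

***Condition A.*** *For every $j$, $\int_0^1x(1-x)J_j(x)\,\mathrm dx<\infty$.*

***Condition B.*** *For every $j$, $x^2(1-x)^2J_j(x)$ is essentially bounded.*

To *pool the tails*, fix any $\eta_0\in(0,1/2)$ and draw $\eta$ uniformly on $(0,\eta_0)$, independently of the data. Then replace each $\tau_j$ by

$$\tau_j^\eta=\{0,1\}\cup\big(\tau_j\cap[\eta,1-\eta]\big).$$

Three settings are considered.

- **(S1)** Condition A holds and there is no pooling. The margins are arbitrary and may change with $n$.
- **(S2)** Condition B holds and the tails are pooled. The margins are arbitrary and may change with $n$.
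- **(S3)** Condition B holds and there is no pooling. The margins are fixed and have finitely many atoms.

**Theorem 1.** *In each of the settings* (S1)–(S3), *the matrix drawn from* (2) *satisfies*

$$\|\mathcal L(R^\dagger)-P_n\|_{TV}\to0\qquad\text{as }n\to\infty.$$

*In particular, the convergence is uniform over all $F_1,\dots,F_d$ in* (S1) *and* (S2).

Every level-$\alpha$ rank test of $C$ therefore has asymptotic level at most $\alpha$ when applied to $R^\dagger$, uniformly in the choice of test. Inverting such tests gives confidence sets for $\theta$, with no identifiability assumption.

***Remark 1.*** Let $C(u)=u_1u_2\{1+\theta(1-u_1)(1-u_2)\}$, with a fair binary first margin and a continuous second one. For $n=2$, a tied pair is concordant in the latent sample with probability $(1+\theta/9)/2$. Rule (2) uses $(1+2\theta/9)/2$ instead.

Ranks and ties also remain dependent in large samples. Suppose that the lower atom has mass $v_1$. Then the centered count of that atom, divided by $n^{1/2}$, and the empirical copula process at $(v_1,v_2)$ have limiting covariance

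$$-\theta^2v_1^2(1-v_1)^2v_2(1-v_2)(1-2v_2).$$

Although Theorem 1 concerns the null hypothesis, its proof goes through local alternatives. Let $L_0^2$ be the space of centered functions in $L^2(C)$. For $g\in L_0^2$, put $\mathbb G_ng=n^{-1/2}\sum_ig(U_i)$, and let $\mathbb G$ be the Gaussian limit of $\mathbb G_n$. Convergence of $\mathbb G_n$ always refers to finite-dimensional distributions. Choose centered $g_n\to g$ with $|g_n|\le n^{1/4}$, and set

$$\Lambda_n(g)=\prod_{i=1}^n\{1+n^{-1/2}g_n(U_i)\},\qquad \Lambda(g)=\exp(\mathbb Gg-\|g\|^2/2).$$

The *local alternative $g$* is the law of $U$ with density $\Lambda_n(g)$. The resulting law of $R$ is $P_n^g$.

For $v\in[0,1]^d$, the influence function of the empirical copula is

$$e_v(u)=\mathbf 1(u\le v)-C(v)-\sum_{j=1}^d\partial_jC(v)\{\mathbf 1(u_j\le v_j)-v_j\},$$

where the $j$th summand is zero if $v_j\in\{0,1\}$. Let $\mathcal T$ be a product of closed sets $\mathcal T_j\subset[0,1]$ containing $0$ and $1$. Write $\mathcal H_{\mathcal T}$ for the closed span of $\{e_v:v\in\mathcal T\}$ and $\Pi_{\mathcal T}$ for the orthogonal projection onto it. Convergence of sets is in Hausdorff distance.

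**Proposition 1.** *If $t_n\to\mathcal T$ are nonrandom patterns, then for every $g\in L_0^2$,*

$$\mathrm E\big|\mathrm E\{\Lambda_n(g)\mid [R]_{t_n}\}-\Lambda_n(\Pi_{\mathcal T}g)\big|\to0.$$

Without ties, this is local asymptotic normality of the rank likelihood, which Hoff et al. [11] proved for Gaussian copula models. The last step of the proof follows a scheme used in [4, 11, 15].

Actual ties are random and depend on $R$. The next result deals with this dependence.

***Definition 2.*** *Put $k_n=1$ under Condition* A. *Under Condition* B, *put $k_n=\lceil\gamma n\rceil$ for some $\gamma\in(0,1/2)$. Random patterns $\tau_n$ are admissible with limit $\mathcal T$ if:*

(a) *$\tau_n\to\mathcal T$ in probability;*

(b) *with probability tending to one, each $\tau_{nj}$ equals a given function, which may depend on $n$, of the order statistics of ranks $k_n,\dots,n+1-k_n$ in column $j$ of $U$.*

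**Proposition 2.** *For each pattern $t$, let $Q_{n,t}$ be a Markov kernel from rank matrices to an output space that does not depend on $t$. Suppose that for every $g\in L_0^2$ and all nonrandom patterns $t_n,t_n'\to\mathcal T$,*

$$\|P_n^gQ_{n,t_n}-P_n^gQ_{n,t_n'}\|_{TV}\to0. \tag{3}$$

*Let $\tau_n$ be admissible with limit $\mathcal T$. Then under any local alternative $g$, the output of $Q_{n,\tau_n}$ applied to $R$ has law $P_n^gQ_{n,t_n}+\mathrm o(1)$ in total variation.*

Thus ties may be treated as nonrandom by any procedure whose output law depends on them only through their limit.

## 3. Composite hypotheses

Let $C=C_{\theta_0}$, and assume that the family is differentiable in quadratic mean at $\theta_0$, with score $\dot\ell$. Let $\mathcal T_n$ be the product of the closed ranges of the margins, pooled at $\eta_0$ in setting (S2). The parameter is assumed to be identified on $\mathcal T_n$: for some $\delta>0$, all $n$ and all $\theta\in\mathcal O$,

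$$\sup_{v\in\mathcal T_n}|C_\theta(v)-C_{\theta_0}(v)|\ge\delta\min(1,|\theta-\theta_0|). \tag{4}$$

Take a prior probability density $\pi$ that is continuous and positive at $\theta_0$. The posterior of Hoff [10] is proportional to $\pi(\theta)P_{n,\theta}([R]_\tau)$. These assumptions are in force throughout the section.

### 3.1. *Using an existing test unchanged*

Consider the following procedure.

(a) Draw $\theta^\dagger$ from the posterior.

(b) Draw $R^\dagger$ from $P_{n,\theta^\dagger}(\cdot\mid[R]_\tau)$.

(c) Apply to $R^\dagger$ a test designed for continuous margins, with its usual calibration.

Let $\varphi_n(r)$ be the probability that the test in (c) rejects when given the matrix $r$.

***Definition 3.*** *The tests $\varphi_n$ are regular at $\theta_0$ if $P_n^{g+h^\top\dot\ell}\varphi_n-P_n^g\varphi_n\to0$ for all $g\in L_0^2$ and $h\in\mathbb R^p$.*

In words, a local move within the null model leaves the power unchanged. Put

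$$\ell_{\mathcal T}=\Pi_{\mathcal T}\dot\ell,\qquad I_{\mathcal T}=\int\ell_{\mathcal T}\ell_{\mathcal T}^\top\,\mathrm dC,$$

and decompose

$$\Pi_{\mathcal T}g=g^\circ+b^\top\ell_{\mathcal T},\qquad g^\circ\perp\ell_{\mathcal T}. \tag{5}$$

**Theorem 2.** *In each of the settings* (S1)–(S3), *every regular sequence of tests satisfies*

$$\mathrm E\varphi_n(R^\dagger)-P_n\varphi_n\to0.$$

*If the patterns are admissible with a limit $\mathcal T$ satisfying* (4), *then under the local alternative $g$,*

$$\mathrm E\varphi_n(R^\dagger)-P_n^{g^\circ}\varphi_n\to0.$$

In (S1) and (S2), the first convergence is thus uniform over the margins satisfying (4) with a given $\delta$. The next result shows that replacing $g$ by $g^\circ$ discards nothing that a valid test could have used. Here $\Phi$ is the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

**Proposition 3.** *Consider* (S1) *or* (S3) *with fixed margins, and let $\mathcal T$ be the product of their closed ranges. Suppose that tests based on $X_1,\dots,X_n$ have asymptotic level at most $\alpha$ along all null sequences with parameter $\theta_0+n^{-1/2}h$ and margins $F_j+n^{-1/2}A_j(F_j)$, where $A_j\in C_c^\infty(0,1)$. Then their asymptotic power against $g$ is at most $\Phi(\|g^\circ\|-z_\alpha)$. The bound is attained by a regular rank test applied to $R^\dagger$.*

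### 3.2. *A parametric bootstrap for arbitrary statistics*

Regularity can be dropped at the price of an acceptance step. Let $\hat\theta_n(r,t)$ be the coordinatewise median of the posterior based on $[r]_t$. Fix a tolerance $\varepsilon\in(0,1]$ and an integer $N$, and divide $\mathbb R^p$ into a grid of cubes of side $\varepsilon n^{-1/2}$.

(a) Let $\vartheta$ be the center of the cube containing $\hat\theta_n(R,\tau)$.

(b) Draw $R^\dagger$ from $P_{n,\vartheta}(\cdot\mid[R]_\tau)$.

(c) Draw independent matrices $R^*$ from $P_{n,\vartheta}$. Keep the first $N$ for which $\hat\theta_n(R^*,\tau)$ lies in the same cube.

(d) For any real function $S_n$, compute

$$p_n=\frac1{N+1}\Big[1+\sum_{k=1}^N\mathbf 1\{S_n(R_k^*,\vartheta)\ge S_n(R^\dagger,\vartheta)\}\Big].$$

If a step is undefined, set $p_n=1$. This has probability tending to zero under $H_0$.

**Theorem 3.** *In each of the settings* (S1)–(S3), *the law of $(\vartheta,R^\dagger,R_1^*,\dots,R_N^*)$ is within $K\varepsilon+\mathrm o(1)$, in total variation, of a law invariant under permutations of the $N+1$ matrices. The constant $K$ depends only on $p$ and the Fisher information at $\theta_0$. Consequently,*

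$$\limsup_{n\to\infty}\ \sup_{S_n}\Pr(p_n\le\alpha)\le\alpha+K\varepsilon.$$

The statistic need not converge, be smooth or be a functional of an empirical process. It may not, however, take $\tau$ as an additional argument.

## 4. Examples of application

### 4.1. *Copula families*

Condition A holds whenever $c$ is positive and continuously differentiable on the closed cube. This covers the Frank, Plackett, Ali–Mikhail–Haq and Farlie–Gumbel–Morgenstern copulas at interior parameter values. Condition B holds in every dimension for the following families.

***Example 1.*** For a nonsingular Gaussian copula, $J_j(x)$ is a constant divided by $[\Phi'\{\Phi^{-1}(x)\}]^2$. The ratio $x(1-x)/\Phi'\{\Phi^{-1}(x)\}$ is bounded.

***Example 2.*** For a nonsingular Student copula, let $z_j$ be the Student quantile of $u_j$. Then $\partial\log c/\partial z_j=\mathrm O\{(1+|z_j|)^{-1}\}$, while $u_j(1-u_j)\,\mathrm dz_j/\mathrm du_j=\mathrm O(1+|z_j|)$.

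***Example 3.*** For a Clayton copula with $\theta>0$, the function

$$u_j\lambda_j(u)=-\theta-1+(1+d\theta)\frac{u_j^{-\theta}}{\sum_lu_l^{-\theta}-d+1}$$

is bounded.

***Example 4.*** For a Gumbel copula, put $z_j=-\log u_j$ and $a=(\sum_jz_j^\theta)^{1/\theta}$. The density is

$$e^{-a}a^{-d\theta}q(a)\prod_jz_j^{\theta-1}e^{z_j},$$

where $q$ is a polynomial of degree $d$ with nonnegative coefficients [9]. Hence $\partial\log c/\partial z_j=\mathrm O(1+1/z_j)$. As $1-u_j\le\min(1,z_j)$, the function $u_j(1-u_j)\lambda_j$ is bounded.

### 4.2. *Tests based on the empirical copula or on Kendall's process*

The tests of [8] use continuous functionals of a process $n^{1/2}(A_n-A_{\theta_n})$. Their regularity condition makes its Gaussian limit uncorrelated with $\mathbb G\dot\ell$.

Suppose that this process converges jointly with $\mathbb G_n$ to a Gaussian limit, as it does when $A_n$ and $\theta_n$ are asymptotically linear. Suppose also that the statistic has a continuous limiting distribution. By Le Cam's third lemma, the drift of the process under $g$ is its covariance with $\mathbb Gg$, which is unchanged when $h^\top\dot\ell$ is added to $g$. By contiguity, the bootstrap replicates keep their null limit. The tests are therefore regular, and Theorem 2 extends them to tied data.

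### 4.3. *The tie-preserving bootstrap*

Let $S_n(r,t)$ and $\theta_n(r,t)$ depend on $r$ only through $[r]_t$. The tie-preserving $P$-value is the conditional probability that $S_n(R^*,\tau)\ge S_n(R,\tau)$, where $R^*$ is drawn from $P_{n,\theta_n(R,\tau)}$.

**Proposition 4.** *Let the family be differentiable in quadratic mean at $\theta_0$, and let the patterns be admissible with limit $\mathcal T$. Suppose that for all nonrandom $t_n\to\mathcal T$:*

(a) *$n^{1/2}\{\theta_n(R,t_n)-\theta_0\}$ is tight;*

(b) *$(S_n(R,t_n),\mathbb G_n)\rightsquigarrow(S,\mathbb G)$, where the limit law does not depend on $(t_n)$, and $S$ is continuously distributed and independent of $\mathbb G\dot\ell$.*

*Then the tie-preserving $P$-value is asymptotically uniform.*

***Example 5.*** Let $C_n(v)=n^{-1}\sum_i\mathbf 1(R_i\le nv)$ and

$$S_n=n^{1/2}\max_{v\in t}|C_n(v)-C_{\theta_n}(v)|.$$

Under the assumptions of Section 3, take $\theta_n=\hat\theta_n$. By (E.2), the limit is

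$$S=\sup_{v\in\mathcal T}\big|\mathbb G\{e_v-\dot C(v)^\top I_{\mathcal T}^{-1}\ell_{\mathcal T}\}\big|,\qquad \dot C(v)=\int e_v\dot\ell\,\mathrm dC.$$

The functions in braces are orthogonal to $\dot\ell$. Proposition 4 applies unless $S$ vanishes identically.

***Example 6.*** Estimators computed from mid-ranks may violate (a). Take the copula of Remark 1 with $\theta_0\ne0$ and two fair binary margins. Use the statistic of Example 5, but estimate $\theta$ by three times Spearman's mid-rank correlation.

That correlation tends to $\theta_0/4$, so $\theta_n\to3\theta_0/4$ and $n^{-1/2}S_n\to|\theta_0|/64$. The same computation for a bootstrap replicate gives the limit $3|\theta_0|/256$. The true hypothesis is thus rejected with probability tending to one.

## 5. Conclusion

In settings (S1)–(S3), breaking ties under the null removes the margins from the asymptotic null distribution of every rank statistic. For an identified, differentiable family, existing regular tests can then be used as they stand, and arbitrary statistics can be calibrated by the bootstrap of Section 3.2.

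The results have several limits. The dimension is fixed and no rate is given. The tests are randomized. The draws are assumed exact, although in practice they would come from a Markov chain such as the Gibbs sampler of [10]. Finally, it is not determined here whether pooling is necessary for uniformity under Condition B.

## Appendix A. Auxiliary results

Unless stated otherwise, $U$ is a sample from $C$. All arguments remain valid along subsequences. Three standard facts are used repeatedly; see [19] for background.

- **(F1)** The $L^1$ distance between product densities $\prod p_i$ and $\prod q_i$ is at most $2(\sum_i\|\sqrt{p_i}-\sqrt{q_i}\|^2)^{1/2}$.
- **(F2)** If $L_n\ge0$, $L_n\rightsquigarrow L$ and $\limsup\mathrm EL_n\le\mathrm EL<\infty$, then $(L_n)$ is uniformly integrable.
- **(F3)** One has $\log\Lambda_n(g)=\mathbb G_ng-\|g\|^2/2+\mathrm o_P(1)$. If $n^{1/2}(\sqrt{c_n}-\sqrt c)\to g\sqrt c/2$ in $L^2$, a sample from $c_n$ is within $\mathrm o(1)$ of the local alternative $g$ in total variation. By (F1), $\limsup\mathrm E|\Lambda_n(g)-\Lambda_n(g')|\le\|g-g'\|$.

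Fix $j$. Let $c_x$ be the conditional density of the other coordinates given that the $j$th equals $x$. Under either condition, $\psi(x)=\sqrt{c_x}$ has a version that is a locally absolutely continuous curve in the unit sphere of $L^2((0,1)^{d-1})$, with

$$\psi'=\lambda_j\psi/2,\qquad\|\psi'\|^2=J_j/4.$$

It follows that $\lambda_j$ has conditional mean zero given coordinate $j$. It also follows that $\partial_jC(v)$ is continuous where $0<v_j<1$.

Let $V_1,\dots,V_d$ be uniform samples of size $n$, independent of each other and of $U$. Write $\xi_1<\dots<\xi_n$ for the order statistics of column $j$ of $U$, and put $k=k_n$. For $k\le i\le n+1-k$, let $\xi_i'$ be the $i$th order statistic of $V_j$. For the remaining indices, set

$$\xi_i'=\xi_i\frac{\xi_k'}{\xi_k}\quad(i<k),\qquad 1-\xi_i'=(1-\xi_i)\frac{1-\xi'_{n+1-k}}{1-\xi_{n+1-k}}\quad(i>n+1-k).$$

The central block of $\xi$ is independent of the relative positions in the two tails. Hence $\xi'$ has the same law as $\xi$.

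Let $K_jU$ be the sample obtained by replacing $\xi$ with $\xi'$. It has the same ranks as $U$. The device of substituting fresh order statistics goes back to Bell and Doksum [2].

Let $D_n$ be the uniform empirical process of column $j$ minus that of $V_j$. Under Condition B, redefine it outside $[\gamma,1-\gamma]$ by linear interpolation to zero at $0$ and $1$. The process $D_n$ is bounded in probability and asymptotically equicontinuous. The Bahadur representation of uniform quantiles gives

$$\max_i|n^{1/2}(\xi_i'-\xi_i)-D_n(\xi_i)|=\mathrm o_P(1). \tag{A.1}$$

Call a *linear statistic* a centered sum, normalized by $n^{-1/2}$, of a fixed square integrable function over $U$ or over one of the $V_j$. A *cylinder variable* is a fixed bounded Lipschitz function of finitely many linear statistics.

**Lemma 1.** *For each $j$ and $\epsilon>0$, there is a cylinder variable $\Psi$, depending only on $(U,V_j)$, such that*

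$$\limsup_{n\to\infty}\ \sup_{|f|\le1}\big|\mathrm Ef(U)-\mathrm E\{\Psi f(K_jU)\}\big|\le\epsilon.$$

**Proof.** Let $Y_i$ be the remaining coordinates of the observation whose $j$th coordinate is $\xi_i$. Given column $j$ and $V_j$, the $Y_i$ are independent with densities $c_{\xi_i}$.

Define a second law $M_n$ for $(U,V_j)$ by changing these conditional densities to $c_{\xi_i'}$. Under $M_n$, $K_jU$ is a random sample from $C$. It therefore suffices to approximate $M_n$, in total variation, by a measure whose density is a cylinder variable.

*Step 1: An energy bound.* Put $w(x)=x(1-x)$ under Condition A and $w(x)=\{x(1-x)\}^{3/2}$ under Condition B. In both cases $\int wJ_j<\infty$. For any locally absolutely continuous curve $\chi$ in a Hilbert space,

$$\sum_i\|\chi(\xi_i')-\chi(\xi_i)\|^2=\mathrm O_P(1)\int w\|\chi'\|^2, \tag{A.2}$$

where the tail bounds on the $\mathrm O_P(1)$ factor do not depend on $\chi$.

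Under Condition A, apply the Poincaré inequality for a Beta$(i,n+1-i)$ variable:

$$\operatorname{var}\chi(\xi_i)\le(n+1)^{-1}\mathrm E\{\xi_i(1-\xi_i)\|\chi'(\xi_i)\|^2\}.$$

This inequality follows by expansion in Jacobi polynomials. Since $\xi'$ is independent of $\xi$, summing over $i$ bounds the mean of the left side of (A.2) by $2\int w\|\chi'\|^2$.

Under Condition B, let $N(x)$ and $N'(x)$ count the points of $\xi$ and $\xi'$ below $x$. The Cauchy–Schwarz inequality bounds the left side of (A.2) by

$$\max_i|\operatorname{logit}\xi_i'-\operatorname{logit}\xi_i|\int|N(x)-N'(x)|\,x(1-x)\|\chi'(x)\|^2\,\mathrm dx.$$

The maximum is $\mathrm O_P(n^{-1/2})$ by construction. Both counts are binomial, so $\mathrm E|N(x)-N'(x)|\le2\{nx(1-x)\}^{1/2}$. This proves (A.2).

*Step 2: An approximate density.* Approximate $\lambda_j$ in $L^2(w(u_j)\,\mathrm dC)$ by a continuous function with compact support, and subtract its conditional mean given $u_j$. The result is a bounded function $q$ with conditional mean zero.

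Define $\psi_0$ by $\psi_0'(x)=q(x,\cdot)\psi(x)/2$. This derivative is uniformly continuous, and $\int w\|\psi'-\psi_0'\|^2$ can be made arbitrarily small.

Put $\delta_i=\xi_i'-\xi_i$. For an integer $m$, put $\bar\delta_i=n^{-1/2}D_n(l/m)$ when $(l-1)/m<\xi_i\le l/m$. Define

$$L_n=\prod_i\{1+\bar\delta_iq(\xi_i,Y_i)\}$$

if $\max_i|\bar\delta_i|\,\|q\|_\infty\le1/2$, and $L_n=1$ otherwise. The first case has probability tending to one, and $L_n$ is a probability density.

In that case, (F1) and Minkowski's inequality bound the conditional distance between $M_n$ and the law with density $L_n$ by $2(T_1+T_2+T_3)$, where

$$\begin{aligned}
T_1^2&=\sum_i\|(\psi-\psi_0)(\xi_i')-(\psi-\psi_0)(\xi_i)\|^2,\\
T_2^2&=\sum_i\|\psi_0(\xi_i')-\psi_0(\xi_i)-\delta_i\psi_0'(\xi_i)\|^2,\\
T_3&=\|q\|_\infty n^{1/2}\max_i|\delta_i-\bar\delta_i|+\|q\|_\infty^2n^{1/2}\max_i\bar\delta_i^2.
\end{aligned}$$

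By (A.2), $T_1$ is small with high probability for a suitable $q$. By (A.1) and uniform continuity, $T_2=\mathrm o_P(1)$. With $q$ fixed, (A.1) makes $T_3$ small with high probability when $m$, and then $n$, is large. The upper limit of the total variation distance can thus be made less than $\epsilon/2$.

*Step 3: The limit of $L_n$.* Let $q_l=q\,\mathbf 1\{(l-1)/m<u_j\le l/m\}$. A Taylor expansion gives

$$\log L_n=\sum_{l=1}^m\big\{D_n(l/m)\,\mathbb G_nq_l-D_n(l/m)^2\|q_l\|^2/2\big\}+\mathrm o_P(1).$$

The $q_l$ are orthogonal to each other and to all functions of $u_j$. The variables $\mathbb Gq_l$ are therefore independent of each other and of the limit of $D_n$. It follows that the limit of $L_n$ has mean one, so $L_n$ is uniformly integrable by (F2).

Up to $\mathrm o_P(1)$, $L_n$ is a continuous function of finitely many linear statistics. Truncating that function gives a cylinder variable $\Psi$ with $\limsup\mathrm E|L_n-\Psi|\le\epsilon/2$. □

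**Lemma 2.** *Let $\tau_n$ be admissible with limit $\mathcal T$, and let $g\in L_0^2$ and $\epsilon>0$. There exist $g_1,\dots,g_L\in L_0^2$, uniformly bounded random variables $B_{n1},\dots,B_{nL}$, and random patterns $\tau_n'\to\mathcal T$ in probability, such that*

$$\limsup_{n\to\infty}\ \sup_{|f|\le1}\Big|\mathrm E\{\Lambda_n(g)f(R,\tau_n)\}-\sum_{l=1}^L\mathrm E\Big\{B_{nl}\int f(r,\tau_n')\,P_n^{g_l}(\mathrm dr)\Big\}\Big|\le\epsilon.$$

**Proof.** The first claim is that for $0\le j\le d$ and any $\epsilon'>0$, some cylinder variable $\Psi_j(U,V_1,\dots,V_j)$ satisfies

$$\limsup_n\sup_{|f|\le1}\big|\mathrm E\{\Lambda_n(g)f(U)\}-\mathrm E\{\Psi_jf(K_1\cdots K_jU)\}\big|\le\epsilon'. \tag{A.3}$$

For $j=0$ this follows from (F2) and (F3).

Suppose that it holds for $j-1$. Polynomials are dense in $L^2(C)$, and $\mathrm E|\mathbb G_na|\le\|a\|$. At an arbitrarily small cost, the linear statistics of $U$ in $\Psi_{j-1}$ may therefore be built from polynomials.

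Apply Lemma 1 to the bounded function

$$u\mapsto\mathrm E\{\Psi_{j-1}(u,V_1,\dots,V_{j-1})f(K_1\cdots K_{j-1}u)\}.$$

This gives (A.3) with the weight $\Psi\cdot\Psi_{j-1}(K_jU,V_1,\dots,V_{j-1})$. For a centered polynomial $a$, (A.1) and the law of large numbers yield

$$n^{-1/2}\sum_ia\{(K_jU)_i\}=\mathbb G_na+\int D_n(u_j)\,\partial_ja(u)\,\mathrm dC(u)+\mathrm o_P(1).$$

The integral is a difference of two linear statistics. The weight is therefore a cylinder variable up to a bounded $\mathrm o_P(1)$ term, which completes the induction.

Write $\Psi_d=\phi(Z_n^U,Z_n^V)$, where the two vectors collect the linear statistics of $U$ and of the $V_j$. They have independent Gaussian limits. By completeness of the Gaussian shift family, the limit of $\Psi_d$ can be approximated in $L^1$ by finite sums $\sum_lb_l(Z^V)\Lambda(g_l)$, with the $b_l$ bounded and continuous. By uniform integrability, $\Psi_d$ may then be replaced in (A.3), at an arbitrarily small cost, by

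$$\sum_lB_{nl}\Lambda_n(g_l),\qquad B_{nl}=b_l(Z_n^V).$$

By contiguity, $\tau_n$ may be assumed equal to the function in Definition 2(b). The sample $K_1\cdots K_dU$ has rank matrix $R$, and its central order statistics are those of the $V_j$. Its pattern $\tau_n'$ therefore depends only on the $V_j$ and tends to $\mathcal T$ in probability. Integrating over $U$ gives the result. □

## Appendix B. Proof of Proposition 1

Let $\mathcal A_n$ be the sigma-algebra generated by $[R]_{t_n}$. Write $g=g_1+s$, with $g_1=\Pi_{\mathcal T}g$.

*Step 1: The component $g_1$ is observed.* The partial derivatives $\partial_jC$ are continuous where $0<v_j<1$. Under this condition, Segers [18, Proposition 3.1] shows that

$$n^{1/2}\{C_n(v)-C(v)\}=\mathbb G_ne_v+\mathrm o_P(1)$$

uniformly in $v$, and that the limiting process is continuous.

Given $v\in\mathcal T$, take $v_n\in t_n$ with $v_n\to v$. Then $n^{1/2}\{C_n(v_n)-C(v_n)\}$ is $\mathcal A_n$-measurable and equals $\mathbb G_ne_v+\mathrm o_P(1)$. Linearity and a diagonal argument give $\mathcal A_n$-measurable variables $W_n=\mathbb G_ng_1+\mathrm o_P(1)$.

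*Step 2: Decomposition of $s$.* For centered $a_j\in L^2(0,1)$, put $A_j(x)=\int_0^xa_j$ and

$$s_a(u)=\sum_j\{a_j(u_j)+A_j(u_j)\lambda_j(u)\}.$$

The map $a\mapsto s_a$ is bounded into $L_0^2$. Under Condition A this follows from $A_j(x)^2\le x(1-x)\|a_j\|^2$. Under Condition B it follows from Hardy's inequality.

Since $s_ac=\sum_j\partial_j(A_jc)$,

$$\int_{[0,v]}s_a\,\mathrm dC=\sum_jA_j(v_j)\,\partial_jC(v). \tag{B.1}$$

In particular, $s_a$ is orthogonal to every $e_v$.

Now let $a_j$ be the conditional mean of $s$ given coordinate $j$. For $v\in\mathcal T$, the relation $s\perp e_v$ says that $s$ also satisfies (B.1). Hence

$$s=s_a+m,\qquad \mathrm E(m\mid\mathcal B)=0, \tag{B.2}$$

where $\mathcal B$ is generated by the intersection-stable family $\{[0,v]:v\in\mathcal T\}$.

*Step 3: The component $s$ is invisible.* The claim is that

$$\mathrm E|\mathrm E\{\Lambda_n(s)\mid\mathcal A_n\}-1|\to0. \tag{B.3}$$

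By (F3), the set of $s$ with this property is closed, so $s_a$ and $m$ may be replaced by approximations. First, take $A_j\in C_c^\infty(0,1)$.

Next, fix an integer $k$. For every gap $(x,y)$ of $\mathcal T_j$ longer than $2/k$, collapse $[x+1/k,y-1/k]$ to a point in coordinate $j$. Let $\mathcal B_k$ be generated by this collapsing map.

The $\mathcal B_k$ decrease. A set in their intersection is unchanged by moves within gaps, so it belongs to $\mathcal B$ up to a null set. Reverse martingale convergence gives $\mathrm E(m\mid\mathcal B_k)\to0$. Hence $m$ is a limit of functions $f-\mathrm E(f\mid\mathcal B_k)$ with $f$ bounded. One may thus assume that $m$ is bounded and that $\mathrm E(m\mid\mathcal B_k)=0$ for some $k$.

The collapsed sample then has the same law under $c$ and under $(1+n^{-1/2}m)c$. Consider the event that, for each collapsed interval, the normalized ranks $R_{ij}/n$ of its observations lie in $[x+1/(2k),y-1/(2k)]$. This event depends only on the collapsed sample, and its probability tends to one. For large $n$, the last interval contains no point of $t_{nj}$. On this event the collapsed sample therefore determines $[R]_{t_n}$. So the two laws of $[R]_{t_n}$ differ by $\mathrm o(1)$.

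Finally, transform coordinate $j$ by the inverse of $x\mapsto x+n^{-1/2}A_j(x)$. This leaves the ranks unchanged. On square roots of densities, each transformation acts as a unitary operator $T_{nj}$ converging strongly to the identity. Since $\psi'$ is locally square integrable,

$$n^{1/2}(T_{nj}\sqrt c-\sqrt c)\to(a_j+A_j\lambda_j)\sqrt c/2\quad\text{in }L^2.$$

By telescoping, the transform of $(1+n^{-1/2}m)c$ has score $m+s_a$ in the sense of (F3). This proves (B.3).

*Step 4: Conclusion.* Let $\zeta_n=\min\{M,\exp(W_n-\|g_1\|^2/2)\}$. Because $g_1\perp s$, (F2) and (F3) show that

$$\limsup_n\mathrm E|\Lambda_n(g)-\zeta_n\Lambda_n(s)|\quad\text{and}\quad\limsup_n\mathrm E|\Lambda_n(g_1)-\zeta_n|$$

tend to zero as $M\to\infty$. The variable $\zeta_n$ is bounded and $\mathcal A_n$-measurable, so (B.3) gives $\mathrm E\{\zeta_n\Lambda_n(s)\mid\mathcal A_n\}-\zeta_n\to0$ in $L^1$. The proposition follows.

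## Appendix C. Proof of Proposition 2

By Lemma 2, the output law is within $\epsilon+\mathrm o(1)$ of the signed measure

$$\sum_l\mathrm E\big(B_{nl}\,P_n^{g_l}Q_{n,\tau_n'}\big).$$

Since (3) holds for all nonrandom sequences, it holds uniformly over the patterns in any shrinking neighborhood of $\mathcal T$. As $\tau_n'\to\mathcal T$ in probability, $\tau_n'$ can be replaced by $t_n$ with an error $\mathrm o(1)$. This gives

$$\Big\{\sum_l\mathrm E(B_{nl})P_n^{g_l}\Big\}Q_{n,t_n}.$$

Now apply Lemma 2 to functions of $R$ alone. It shows that the measure in braces is within $\epsilon+\mathrm o(1)$ of $P_n^g$. Markov kernels contract total variation and $\epsilon$ is arbitrary, so the proof is complete.

## Appendix D. Proof of Theorem 1

**Lemma 3.** *In each setting, every subsequence has a further subsequence along which the patterns are admissible. In* (S2), *this holds conditionally on $\eta$, for all but countably many values. If* (4) *holds, it also holds for the limit $\mathcal T$.*

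**Proof.** Before pooling, $\tau_j$ is the image of the range of $F_j$ under the empirical distribution function of column $j$ of $U$. Its distance to the closed range therefore tends to zero in probability, uniformly in $F_j$. By compactness, the closed ranges converge along a subsequence. This settles (S1).

Whether $i/n\in\tau_j$ depends only on the latent order statistics of ranks $i$ and $i+1$. So in (S2), Definition 2(b) holds with $\gamma=\eta/2$. Pooling at $\eta$ is continuous at a closed set unless $\eta$ or $1-\eta$ is an endpoint of one of its gaps. This excludes only countably many values of $\eta$.

In (S3), each end of $(0,1)$ has a neighborhood that either lies within one gap of the range of $F_j$ or meets no gap. With probability tending to one, $\tau_j$ is then nonrandom near $0$ and $1$. Hence Definition 2(b) holds for small $\gamma$.

Finally, $\mathcal T$ contains all limits of points of $\mathcal T_n$. As copulas are continuous, (4) passes to the limit. □

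By Lemma 3, and dominated convergence in $\eta$, it suffices to prove Theorems 1–3 for admissible patterns.

Let $Q_{n,t}$ draw from $P_n(\cdot\mid[R]_t)$. The density of $P_n^gQ_{n,t}$ with respect to $P_n$ is $\mathrm E\{\Lambda_n(g)\mid[R]_t\}$, so Proposition 1 implies (3). Moreover, $P_nQ_{n,t}=P_n$ exactly for every nonrandom $t$. Theorem 1 now follows from Proposition 2 with $g=0$.

## Appendix E. Proof of Theorem 2

**Lemma 4.** *Let $t_n\to\mathcal T$ be nonrandom, where $\mathcal T$ satisfies* (4). *Put $\theta_h=\theta_0+n^{-1/2}h$ and*

$$L_n(h)=P_{n,\theta_h}([R]_{t_n})/P_n([R]_{t_n}),$$

*with $L_n(h)\pi(\theta_h)=0$ when $\theta_h\notin\mathcal O$. Then $I_{\mathcal T}$ is nonsingular, and*

$$\int\big|L_n(h)\pi(\theta_h)-\pi(\theta_0)\exp(h^\top\mathbb G_n\ell_{\mathcal T}-h^\top I_{\mathcal T}h/2)\big|\,\mathrm dh=\mathrm o_P(1). \tag{E.1}$$

*Consequently,*

$$n^{1/2}\{\hat\theta_n(R,t_n)-\theta_0\}=Z_n+\mathrm o_P(1),\qquad Z_n=I_{\mathcal T}^{-1}\mathbb G_n\ell_{\mathcal T}. \tag{E.2}$$

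**Proof.** Differentiability in quadratic mean makes $\theta\mapsto C_\theta$ differentiable at $\theta_0$ in supremum norm. The derivative $\dot C(v)=\int_{[0,v]}\dot\ell\,\mathrm dC$ is continuous in $v$. It equals $\int e_v\dot\ell\,\mathrm dC$, because all the $C_\theta$ have uniform margins. If $h^\top\ell_{\mathcal T}=0$, then $h^\top\dot C$ vanishes on $\mathcal T$, and (4) forces $h=0$.

For fixed $h$, Proposition 1 and (F3) give $\mathrm E|L_n(h)-\Lambda_n(h^\top\ell_{\mathcal T})|\to0$. Restrict to an event on which $\mathbb G_n\ell_{\mathcal T}$ is bounded. Since $\mathrm EL_n(h)\le1$, dominated convergence proves (E.1) for the integral over any ball $|h|\le M$.

It remains to control the tails. The functions $(C_\theta-C)/\min(1,|\theta-\theta_0|)$ are equicontinuous. This follows from differentiability for $\theta$ near $\theta_0$, and from the Lipschitz property of copulas elsewhere. So for large $n$, (4) holds on $t_n$ with constant $\delta/2$.

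Let $G_n$ be the empirical distribution function of $U$. Kiefer's inequality [13] states that

$$\Pr{}_\theta(n^{1/2}\|G_n-C_\theta\|_\infty>x)\le K_1e^{-\kappa_1x^2},$$

with constants depending only on $d$. Also $\|C_n-C_\theta\|_\infty\le(d+1)\|G_n-C_\theta\|_\infty+d/n$.

The event $E_n=\{n^{1/2}\max_{v\in t_n}|C_n(v)-C(v)|\le M'\}$ depends only on $[R]_{t_n}$, and has probability close to one when $M'$ is large. For $M$ and $n$ large enough and $|h|>M$, the preceding bounds give

$$\mathrm E\{L_n(h)\mathbf 1_{E_n}\}\le P_{n,\theta_h}(E_n)\le K_2\exp\{-\kappa_2\min(|h|^2,n)\}.$$

The prior is bounded near $\theta_0$, and $\int\pi(\theta_h)\,\mathrm dh=n^{p/2}$. Hence the integral of this bound against $\pi(\theta_h)\,\mathrm dh$ over $|h|>M$ vanishes as $n\to\infty$ and then $M\to\infty$. The Gaussian term has negligible tails as well, which proves (E.1).

The posterior of $h$ thus approaches $\mathcal N(Z_n,I_{\mathcal T}^{-1})$ in total variation, whence (E.2). □

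Let $\ell_*$ denote $\ell_{\mathcal T}$ for $\mathcal T=[0,1]^d$, so that $\Pi_{\mathcal T}\ell_*=\ell_{\mathcal T}$. Put $\bar P_n=\int P_{n,\theta}\pi(\theta)\,\mathrm d\theta$.

Take nonrandom $t_n\to\mathcal T$ and let $R$ have law $P_n^g$. The matrix $R^\dagger$ is drawn from $\bar P_n(\cdot\mid[R]_{t_n})$. The part of its law that is absolutely continuous with respect to $P_n$ has density

$$\Delta_n(r)=\frac{\bar P_n(r)}{P_n(r)}\cdot\frac{P_n^g([r]_{t_n})}{\bar P_n([r]_{t_n})}.$$

Apply Lemma 4 both to $t_n$ and to the pattern without ties. Together with Proposition 1 and (5), this gives, under $P_n$ and jointly with $\mathbb G_n$,

$$\Delta_n(R)\rightsquigarrow\Delta=\Lambda(g^\circ)\,\nu(b-Z)\int\Lambda(h^\top\ell_*)\,\mathrm dh.$$

Here $Z=I_{\mathcal T}^{-1}\mathbb G\ell_{\mathcal T}$, and $\nu$ is the $\mathcal N(0,I_{\mathcal T}^{-1})$ density.

Restrict $\mathbb G$ to the finite-dimensional space $E$ spanned by $g^\circ$, $\ell_{\mathcal T}$ and $\ell_*$, and regard it as a standard Gaussian vector in $E$. Multiplying its law by $\Lambda(h^\top\ell_*)$ translates it by $h^\top\ell_*$. This translation adds $h$ to $Z$ and leaves $\mathbb Gg^\circ$ unchanged. So for every bounded $f$ invariant under these translations,

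$$\mathrm E\{\Delta f(\mathbb G)\}=\int\mathrm E\{\Lambda(g^\circ)\nu(b-Z-h)f(\mathbb G)\}\,\mathrm dh=\mathrm E\{\Lambda(g^\circ)f(\mathbb G)\}. \tag{E.3}$$

Taking $f=1$ gives $\mathrm E\Delta=1$. By (F2), $\Delta_n(R)$ is uniformly integrable, and the singular part of the law of $R^\dagger$ is negligible.

Along a subsequence, $(\varphi_n(R),\mathbb G_n)\rightsquigarrow(\varphi,\mathbb G)$. Put $f(\mathbb G)=\mathrm E(\varphi\mid\mathbb G)$. Then $P_n^a\varphi_n\to\mathrm Ef(\mathbb G+a)$ for every $a\in E$.

By Proposition 1 without ties, $\dot\ell$ may be replaced by $\ell_*$ in Definition 3. Therefore $\mathrm Ef(\mathbb G+a+h^\top\ell_*)=\mathrm Ef(\mathbb G+a)$ for all $a\in E$. By completeness, $f$ is almost everywhere invariant under each such translation, and (E.3) applies.

This proves that $\mathrm E\varphi_n(R^\dagger)-P_n^{g^\circ}\varphi_n\to0$ for every $g$ and all nonrandom $t_n\to\mathcal T$. The kernel whose output is the decision of the test thus satisfies (3). Proposition 2 extends the conclusion to admissible patterns.

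## Appendix F. Proof of Theorem 3

Pass to a subsequence along which the grid converges on the scale $n^{1/2}(\theta-\theta_0)$. Index the cubes by their limiting centers $x$, and let $B_x$ be the limiting cubes.

Take nonrandom $t_n\to\mathcal T$ and let $R$ have law $P_n^g$. By (E.2) and Le Cam's third lemma, cube $x$ is selected with limiting probability

$$\rho_x=\mathrm E\{\Lambda(\Pi_{\mathcal T}g)\mathbf 1(Z\in B_x)\}>0.$$

These probabilities sum to one.

Consider the law of $R^\dagger$ restricted to the selection of cube $x$. By Proposition 1 and (E.2), its absolutely continuous part has density

$$\frac{\Lambda_n(x^\top\ell_*)\,\Lambda_n(\Pi_{\mathcal T}g)}{\Lambda_n(x^\top\ell_{\mathcal T})}\,\mathbf 1(Z_n\in B_x)+\mathrm o_P(1) \tag{F.1}$$

with respect to $P_n$. Since $\ell_*-\ell_{\mathcal T}\perp\mathcal H_{\mathcal T}$, the limit of (F.1) has mean $\rho_x$. By (F2), these densities are uniformly integrable and the singular parts are negligible.

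Given cube $x$, the accepted matrices are independent of each other and of $R^\dagger$. By the same argument, each has a uniformly integrable density

$$\beta^{-1}\Lambda_n(x^\top\ell_*)\,\mathbf 1(Z_n\in B_x)+\mathrm o_P(1), \tag{F.2}$$

where $\beta=\int_{[-\varepsilon/2,\varepsilon/2]^p}\nu>0$ is the limiting acceptance probability.

The leading terms of (F.1) and (F.2) do not depend on $(t_n)$. Hence the kernel with output $(\vartheta,R^\dagger,R_1^*,\dots,R_N^*)$ satisfies (3). By Proposition 2, it remains only to treat nonrandom patterns with $g=0$.

In that case, the ratio of the limits of (F.1) and (F.2) is proportional to $\exp(-x^\top I_{\mathcal T}Z)$. On $\{Z\in B_x\}$, its logarithm varies by at most $\varepsilon p^{1/2}|I_{\mathcal T}x|$. The conditional laws of $R^\dagger$ and $R_1^*$ are therefore asymptotically within $2\varepsilon p^{1/2}|I_{\mathcal T}x|$ of each other.

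Replacing $R^\dagger$ by one more accepted matrix makes the $N+1$ matrices exchangeable. The limiting cost in total variation is at most

$$2\varepsilon p^{1/2}\sum_x\rho_x|I_{\mathcal T}x|\le2\varepsilon p^{1/2}\big\{(\operatorname{tr}I_{\mathcal T})^{1/2}+p^{1/2}\|I_{\mathcal T}\|\big\}.$$

Since $I_{\mathcal T}$ is dominated by the Fisher information, this is at most $K\varepsilon$. Under exchangeability, $\Pr(p_n\le\alpha)\le\alpha$ for every $S_n$, which gives the last assertion.

## Appendix G. Proofs of Propositions 3 and 4

*Proof of Proposition 3.* By (5), $g-g^\circ-b^\top\dot\ell$ is orthogonal to $\mathcal H_{\mathcal T}$. So (B.2) gives

$$g-m=g^\circ+(b^\top\dot\ell+s_a).$$

Each $X_i$ is a $\mathcal B$-measurable function of $U_i$, and $\mathrm E(m\mid\mathcal B)=0$. The data therefore have asymptotically the same law under $g$ and under $g-m$.

As in Appendix B, $b^\top\dot\ell+s_a$ is a limit of scores of the null sequences in the statement. Its distance from $g-m$ is $\|g^\circ\|$. The Neyman–Pearson lemma and (F3) now yield the bound.

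If $g^\circ=0$, the constant test $\varphi_n=\alpha$ attains the bound. Otherwise, Step 1 of Appendix B gives rank statistics $W_n=\mathbb G_ng^\circ+\mathrm o_P(1)$. The test $\mathbf 1(W_n>z_\alpha\|g^\circ\|)$ is regular because $g^\circ\perp\dot\ell$.

By Theorem 2, this test has limiting power $\Phi(\|g^\circ\|-z_\alpha)$ when applied to $R^\dagger$. It has limiting level $\alpha$ along the stated null sequences, because their scores have zero residual in (5). □

*Proof of Proposition 4.* Take nonrandom $t_n\to\mathcal T$, and let $F_S$ be the distribution function of $S$. By (b) and Le Cam's third lemma, $S_n(R,t_n)\rightsquigarrow S$ under every sequence $\theta_0+\mathrm O(n^{-1/2})$.

By (a) and the continuity of $F_S$, the $P$-value equals $1-F_S\{S_n(R,t_n)\}+\mathrm o_P(1)$. By contiguity, this remains true under each local alternative $g$. The probability that the $P$-value is at most $\alpha$ therefore tends to

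$$\mathrm E\big[\Lambda(g)\,\mathbf 1\{1-F_S(S)\le\alpha\}\big].$$

This limit does not depend on $(t_n)$, and it equals $\alpha$ when $g=0$. Proposition 2, applied to the decision of the test, completes the proof. □
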